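# Rectilinear Steiner Minimal Trees in $n^{O(\sqrt n)}$ Time: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Thomborson, Deneen and Shute gave an algorithm that uses $2^{O(\sqrt n\log n)}$ time and $O(n^2)$ space and, for $n$ uniformly random points in a square, finds a rectilinear Steiner minimal tree with high probability. We give a short, self-contained proof that a deterministic algorithm meets both bounds and is exact on every set of $n$ points in the plane. Additions, subtractions and comparisons are counted at unit cost. The worst-case time bound is already known, and our contribution is the simpler proof. It needs no probability estimate, packing lemma or theorem on planar graphs. The constants are large, and we make no claim of practical speed.

## 1 Introduction

Steiner's problem, whose three-point case goes back to Fermat, asks for the shortest network joining a given set of points. Wires in a circuit usually run in two perpendicular directions, so designers study the version in which every segment is horizontal or vertical. A shortest network of this kind is a *rectilinear Steiner minimal tree* (RSMT). Hanan showed that one can be found on the grid of axis-parallel lines through the points [7], but the problem is NP-hard all the same [6].

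The dynamic program of Dreyfus and Wagner [3] finds an RSMT in $2^{O(n)}$ time. Thomborson, Deneen and Shute [13] reached $n^{O(\sqrt n)}$ for random points. They halve the grid repeatedly and guess the edges by which the tree crosses each cut. A normal form for the tree and a tail estimate show that these *cut-edges* are probably few.

Later authors removed the assumption of randomness. Smith and Wormald [12] attach disjoint "diamonds" to the segments of the tree and apply a geometric separator theorem. Sidiropoulos and Sridhar [11] give a version of that argument with circular cuts, which is the closest predecessor of ours. Fomin, Kolay, Lokshtanov, Panolan and Saurabh [5] take another route, through treewidth. We prove the following directly.

**Theorem.** *A deterministic algorithm computes an RSMT on any $n$ points in the plane in $2^{O(\sqrt n\log n)}$ time. It uses $O(n)$ words of working storage, and $O(n^2)$ words if the output is counted. Here a word holds a coordinate, a length or an index, and words can be added, subtracted and compared in unit time.*

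The proof rests on two observations. First, a shortest network has little length inside any square, since otherwise we could rewire the square more cheaply. Averaging over concentric squares then gives a cut with few cut-edges. Second, each side of a cut needs only an ordered list of points, with the rule "connect each point to an earlier one, unless it is excused." Subproblems then have the same form as the original problem.

Most ingredients are borrowed. The rewiring uses strips in the manner of Few [4], and the resulting local length bound appears, for Euclidean trees, in Aldous and Kendall [1, Lemma 3.2]. Alkema and de Berg [2] derive crossing bounds from length bounds for RSMTs in narrow strips. Balancing a cut by enlarging a smallest well-populated square or disk is the method of [12] and [8], also used in [11]. Enforcing connectivity by an ordering goes back at least to Miller, Tucker and Zemlin [10].

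## 2 Formal Statement of the Problem

A *network* $F$ is a finite union of closed horizontal and vertical segments, and $\ell(F)$ denotes its length. Two points are *connected* in $F$ if they coincide or are joined by a path in $F$.

A *list* is a nonempty finite sequence of points, some of whose entries are marked *free*. A network *solves* a list $L$ if

> every entry that is not free is connected to an earlier entry.

Let $\mathrm{opt}(L)$ be the infimum of the lengths of the solutions, or $\infty$ if there are none. To pose the RSMT problem, list the input points in any order and mark only the first one free.

An entry that repeats the point of an earlier entry can be deleted without changing the set of solutions. Its own requirement holds automatically, and anything connected to it is connected to the earlier copy.

The *grid graph* $G(L)$ has vertex set $X\times Y$, where $X$ and $Y$ are the sets of $x$- and $y$-coordinates in $L$. Its edges join consecutive vertices in each row and column. Hanan's theorem [7] holds for lists, by the usual sliding argument.

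**Lemma 1.** *A solvable list $L$ has a shortest solution consisting of edges of $G(L)$.*

*Proof.* Regard any solution as a graph with axis-parallel edges whose vertices include the listed points. Suppose that some vertex has $x$-coordinate $a\notin X$. Slide all vertices with this coordinate horizontally, together, until they reach the $x$-coordinate of another vertex. Edges stay axis-parallel, and the sum of their lengths is an affine function of the displacement. If there are vertices on both sides of $a$, one of the two directions does not increase the sum. If there are vertices on one side only, moving toward them does not increase it.

Each slide reduces the number of distinct $x$-coordinates, so eventually all of them lie in $X$. Treat the $y$-coordinates likewise. The result is a solution in $G(L)$ that is no longer than the original. As $G(L)$ has finitely many subgraphs, the infimum is attained. $\square$

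We call such a solution a *grid optimum*. It is a forest and each of its trees contains a listed point, for otherwise an edge could be deleted. A listed point that meets no edge counts as a one-vertex tree.

## 3 Description of the Algorithm

Let $L$ be a list of $m$ distinct points. A *block* is the set of vertices of $G(L)$ in some axis-parallel rectangle. It is *balanced* if it contains at least $m/5$ and at most $4m/5$ of the listed points. Its *cut-edges* are the edges of $G(L)$ with exactly one end in it.

A *subdivision* of $L$ is made in three steps.

1. Choose a balanced block $R$ and a set $E$ of its cut-edges.
2. For each $e\in E$, name its ends $u_e,v_e$ in either order. Insert them anywhere in the list as two consecutive new entries: first $u_e$, not free, and then $v_e$, free. Call the enlarged list $L^+$.
3. Let $L_1$ consist of the entries of $L^+$ in $R$, and $L_2$ of the other entries, keeping their order and marks.

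The *cost* of the subdivision is $\ell(E)+\mathrm{opt}(L_1)+\mathrm{opt}(L_2)$. The solutions of $L_1$ and $L_2$ may use the whole plane.

For example, write free entries with a bar and take $L=(\bar a,b,c)$. Suppose that a path starts at $a\in R$, leaves $R$ along $u_1v_1$, visits $b$, returns along $u_2v_2$, and ends at $c$. It corresponds to

$$L^+=(\bar a,u_1,\bar v_1,u_2,\bar v_2,b,c),\qquad L_1=(\bar a,u_1,\bar v_2,c),\qquad L_2=(\bar v_1,u_2,b).$$

Attaching $u_1$ only to $v_2$ would close a loop cut off from $a$. The order of $L_1$ forbids this.

**Lemma 2.**

*(a) In any subdivision, if $F_1$ solves $L_1$ and $F_2$ solves $L_2$, then $F_1\cup F_2\cup E$ solves $L$. Hence the cost is at least $\mathrm{opt}(L)$.*

*(b) Let $F$ be a grid optimum for $L$, let $R$ be a balanced block, and let $E$ be the set of cut-edges of $R$ used by $F$. Some subdivision with this $R$ and $E$ has cost at most $\mathrm{opt}(L)$.*

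*Proof.* (a) Every non-free entry of $L^+$ is connected to an earlier entry by $F_1$ or $F_2$. Every new free entry $v_e$ is connected to the earlier entry $u_e$ by $e$. Starting from a non-free entry of $L$, we can therefore keep stepping backward in $L^+$ until we reach a free entry of $L$.

(b) Root each tree of $F$ at its earliest entry, which must be free. For $e\in E$, let $u_e$ be the end nearer the root. Insert the pairs $u_e,v_e$ of each tree directly after its root entry, in order of nondecreasing depth. Let $F_1$ consist of the edges of $F$ with both ends in $R$, and $F_2$ of those with neither end in $R$. Since $\ell(F)=\ell(E)+\ell(F_1)+\ell(F_2)$, it suffices to show that $F_i$ solves $L_i$.

From a non-free entry $p$ of $L_i$, walk toward the root of its tree. Stop at the root or just before the first cut-edge. This walk, possibly of length zero, uses only edges of $F_i$. If it reaches the root, it has reached an earlier entry of $L_i$. Otherwise it stops at an entry $v_e$ of $L_i$. If $p$ is an old entry, it comes after all the new entries of its tree. If $p$ is new, then $p=u_{e'}$ for an edge $e'$ deeper than $e$. In both cases $v_e$ precedes $p$. $\square$

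Put
$$f(m)=6\sqrt m+16.$$
Lemma 3, in the next section, shows that for $m>5$ every grid optimum uses at most $f(m)$ cut-edges of some balanced block. This gives the algorithm.

> **Length**$(L)$. Delete repeated entries, and let $m$ be the number that remain.
>
> If $m\le4000$, try every subgraph of $G(L)$ and return the least length of a solution.
>
> Otherwise return the minimum of $\ell(E)+\mathbf{Length}(L_1)+\mathbf{Length}(L_2)$ over all subdivisions with $|E|\le f(m)$.

A minimum over no candidates is $\infty$.

*Proof of the theorem.* Each edge of $E$ adds one entry to $L_1$ and one to $L_2$. For $m>4000$ we have $f(m)\le m/10$, so each of these lists has at most $4m/5+f(m)\le0.9m$ entries. By induction, **Length** returns $\mathrm{opt}(L)$. Lemma 1 gives the basis, Lemma 2(a) shows that no candidate is too small, and Lemmas 3 and 2(b) supply an optimal candidate whenever $L$ is solvable.

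*Time.* There are at most $m^4$ blocks. Each of the at most $f(m)$ insertions is specified by one of fewer than $4m^2$ oriented edges and one of at most $2m$ positions. So there are $m^{O(\sqrt m)}$ choices, each generated and checked in polynomial time. The worst-case time $T(m)$ on lists of at most $m$ entries therefore satisfies, for a constant $c$,

$$T(m)\le\begin{cases}m^{c\sqrt m}\;T(\lfloor0.9m\rfloor),&m>4000,\\ O(1),&m\le 4000.\end{cases}$$

Hence
$$\log T(n)\le O(1)+c\log n\sum_{i\ge0}\sqrt{0.9^i\,n}=O(\sqrt n\log n).$$

*Space.* A call stores its list, its sorted coordinates (which represent the grid graph), the current subdivision, and the best subdivision so far with its cost. This takes $O(m)$ words. Sizes decrease geometrically along the recursion stack, so the total is $O(n)$.

*Output.* To obtain the tree, use **Length** to find a best subdivision, print its set $E$, and treat $L_1$ and then $L_2$ in the same way. At the basis, print a best subgraph. This binary recursion has depth $O(\log n)$, so it invokes **Length** only $n^{O(1)}$ times, and its stack also takes $O(n)$ words.

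By Lemma 2(a) the printed segments connect the input points, and their lengths sum to the optimum. They therefore form an RSMT and do not overlap. Each is a union of edges of the input's grid graph, so there are fewer than $2n^2$ of them. $\square$

## 4 Why Are There Few Cut-Edges?

**Lemma 3.** *Let $F$ be a grid optimum for a list of $m>5$ distinct points. There is a balanced block of whose cut-edges $F$ uses at most $6\sqrt m+16$.*

*Proof.* Take a smallest closed axis-parallel square containing at least $m/5$ listed points. Its side is positive because $m/5>1$. Write $Q_r=[-r,r]^2$, and scale and translate so that this square is $Q_1$. For $1\le r<2$, the square $Q_r$ contains $Q_1$ and is the union of four squares smaller than $Q_1$. Each of the four holds fewer than $m/5$ listed points. Thus every such $Q_r$ defines a balanced block.

Next we bound the length of $F$ in $Q_2$. Let $q=\lceil\sqrt m\,\rceil$. Form a network $C$ from the boundary of $Q_2$, the $q-1$ horizontal chords dividing $Q_2$ into equal strips, and a vertical segment from each listed point in $Q_2$ to the nearest chord or horizontal side. Then $C$ is connected, and
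$$\ell(C)\le16+4(q-1)+\frac{2m}{q}\le f(m).$$
Replace $F\cap Q_2$ by $C$. If a path of $F$ between listed points meets $Q_2$, its first and last points in $Q_2$ are boundary points or listed points, so $C$ joins them. The new network is therefore a solution. As $F$ is shortest among all networks, $\ell(F\cap Q_2)\le\ell(C)\le f(m)$.

Finally, let $k(r)$ count the edges of $F$ with exactly one end in $Q_r$. If an edge $e$ is counted for some $r\in[1,2)$, then $\max(|x|,|y|)$ takes the value $r$ on the segment $e\cap Q_2$. Along that segment this function varies by at most $\ell(e\cap Q_2)$. Summing over the edges gives
$$\int_1^2k(r)\,dr\le\ell(F\cap Q_2)\le f(m).$$
So $k(r)\le f(m)$ for some $r\in[1,2)$. $\square$

## 5 Comparison with Earlier Proofs

In [13] the position of each cut is fixed in advance, so randomness is needed to keep points away from it. Subproblems are described by planar systems of stars, which are split by a case analysis on degrees. Letting the cut move removes the need for randomness and for the normal form, and lists remove the case analysis.

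The proof in [11] starts from the disjoint diamonds of [12]. From them it derives a bound on the overlap of the disks circumscribed about the segments, and a separate bound for long segments. It then applies a separator theorem for such disks, proved by summing over length scales. We keep its method of balancing the cut, and replace the rest of this chain by one comparison with the network $C$. The proof in [5] uses the planar grid-minor theorem to bound the treewidth of a graph containing an optimal tree, and then runs a dynamic program over possible separators. Neither step is needed here.

Recursive Steiner tree algorithms usually record a partition of the boundary points and check that the partitions on the two sides join correctly (see, for example, [9]). In Lemma 2 any ordering is safe, and entries inherited from earlier cuts need no further guessing. As in [9], boundary points count toward the size of a subproblem. Since our subproblems are not confined to regions, Lemma 3 applies unchanged at every level of the recursion.

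## 6 Future Work

We have not implemented the algorithm, and its constants were chosen for ease of proof. Two questions remain that our argument does not address.

- Can the bound $f(m)$ and the basis of the recursion be reduced enough to make the method useful on small inputs, as was hoped in [13]?
- Can an equally short argument give $2^{O(\sqrt n)}$ time? Our logarithmic factor arises twice, in locating the cut-edges and in placing them in the list.
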